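\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Hilbert}{\mathcal{H}}

\title{A Short Proof of Gearhart--Koshy Acceleration\\ for Affine Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gearhart--Koshy acceleration follows each cycle of projections with an exact
line search. For affine subspaces of a Hilbert space, Tam gave an explicit
step size and bounded the error of the resulting algorithm in terms of
Friedrichs angles. This note proves that theorem from the orthogonality
property of projectors alone. The line search is treated as one further
projection, and the rate is obtained from the sum of squared displacements
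which already appears in the step size. No reduction to linear subspaces and
no earlier convergence theorem is needed.

\medskip\noindent
\textbf{Keywords:} cyclic projections; Gearhart--Koshy acceleration;
Friedrichs angle
\end{abstract}

\section{Introduction}
Throughout, $\Hilbert$ is a real Hilbert space with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $M_1,\dots,M_n$ are
closed affine subspaces of $\Hilbert$ such that
\begin{equation*}
  M:=\bigcap_{i=1}^n M_i\neq\emptyset.
\end{equation*}
For a nonempty closed affine subspace $S$, we write $P_S$ for its nearest
point projector and $S':=S-S$ for its parallel linear subspace. The
\emph{best approximation problem} asks for $P_M(x_0)$, where $x_0\in\Hilbert$
is given. The \emph{method of cyclic projections} approaches this point by
iterating the operator $Q:=Q_n$, where
\begin{equation*}
  Q_0:=I,\qquad Q_i:=P_{M_i}\cdots P_{M_1}\quad\forall i\in\{1,\dots,n\}.
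\end{equation*}
Its speed can be estimated using angles. The cosine of the \emph{Friedrichs
angle} between closed linear subspaces $A$ and $B$ is
\begin{equation*}
  c(A,B):=\sup\left\{|\langle u,v\rangle| :
  \begin{array}{l}
   u\in A\cap(A\cap B)^\perp,\ \|u\|\leq 1\\
   v\in B\cap(A\cap B)^\perp,\ \|v\|\leq 1
  \end{array}\right\}.
\end{equation*}
With empty products equal to $1$, define $c\in[0,1]$ by
\begin{equation}\label{eq:c}
  1-c^2=\prod_{i=1}^{n-1}(1-c_i^2),\quad\text{where}\quad
  c_i:=c\Bigl(M_i',\bigcap_{j=i+1}^nM_j'\Bigr).
\end{equation}
The classical estimate is the following; see \cite[Corollary~9.34]{D} for
this formulation.

\begin{theorem}[Smith--Solmon--Wagner \cite{SSW}]\label{th:ssw}
For all $x_0\in\Hilbert$ and $k\in\mathbb{N}$,
\begin{equation*}
  \|Q^k(x_0)-P_M(x_0)\|\leq c^k\|x_0-P_M(x_0)\|.
\end{equation*}
\end{theorem}

Gearhart \& Koshy \cite{GK} refined this bound by moving from $x_k$ to the
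point nearest $P_M(x_0)$ on the line through $x_k$ and $Q(x_k)$. Their
formula for that point requires the subspaces to be linear. Tam \cite{T}
showed that, for affine subspaces, it can be computed from the \emph{sum of
squared displacements}
\begin{equation*}
  \rho(x):=\sum_{i=1}^n\|Q_{i-1}(x)-Q_i(x)\|^2,
\end{equation*}
as in Algorithm~\ref{a:gk}.

\begin{algorithm}[ht]
\caption{The affine Gearhart--Koshy scheme \cite[Algorithm~3]{T}.}\label{a:gk}
\textbf{Initialisation.} Choose $x_0\in\Hilbert$.\\
\For{$k=0,1,2,\dots$}{
1.~If $Q(x_k)=x_k$, set $t_k:=1$. Otherwise, set
\begin{equation}\label{eq:tk}
  t_k:=\frac12+\frac{\rho(x_k)}{2\|x_k-Q(x_k)\|^2}.
\end{equation}

2.~Set $x_{k+1}:=x_k+t_k\bigl(Q(x_k)-x_k\bigr)$.
}
\end{algorithm}

\begin{theorem}[{Tam \cite[Lemma~4.1 and Theorem~4.1]{T}}]\label{th:tam}
In Algorithm~\ref{a:gk}, the step size $t_k$ minimises
$\|x_k+t(Q(x_k)-x_k)-P_M(x_0)\|$ over $t\in\mathbb{R}$. Moreover, there are
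factors $f_1,f_2,\ldots\in[0,1]$ for which
\begin{equation}\label{eq:main}
  \|x_k-P_M(x_0)\|\leq c^k\Bigl(\prod_{i=1}^kf_i\Bigr)\|x_0-P_M(x_0)\|
  \quad\forall k\in\mathbb{N}.
\end{equation}
\end{theorem}

The proof in \cite{T} translates the problem to linear subspaces and uses
adjoints to remove $P_M(x_0)$ from the optimality condition of the line
search. It then invokes the theorem of Gearhart \& Koshy, which in turn rests
on Theorem~\ref{th:ssw}. The shortest treatment we know of is due to Rieger
\cite[Lemma~1, Remark~3 and Theorem~4]{R}. Working with hyperplanes in
Euclidean space, he derives \eqref{eq:tk} from Pythagoras' theorem by
polarising and minimising a parabola, and he refers to Theorem~\ref{th:ssw}
for the rate. Hegland \& Rieger \cite{HR} extend this approach to block
projections, and identify the limit by keeping the iterates in a translate of
the row space. Wang, Sun, Han \& Xie \cite{WSHX} prove a linear rate in
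finite dimensions, expressed through an operator norm in place of angles.
These three papers also treat searches in more than one direction, which we
do not consider.

Here we prove Theorem~\ref{th:tam} in full, including the constant $c$, from
two observations. First, a single inner product shows that $x_{k+1}$ is the
projection of $Q(x_k)$ onto an affine subspace containing $M$. This gives at
once that the line search is exact, that it does not increase the error, and
that it does not change the nearest point in $M$. Second, the rate amounts to
a lower bound for $\rho$, and since $\rho$ is a sum over the cycle, this bound
follows from a short induction. Thus the proof uses no translation, adjoints,
invariant subspaces or operator norms, and it yields Theorem~\ref{th:ssw}
along the way instead of assuming it.

Section~\ref{s:prelim} records what we need about projectors.
Section~\ref{s:cycle} estimates one cycle, and Section~\ref{s:gk} treats the
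line search and completes the proof.

\section{Preliminaries}\label{s:prelim}
The only result we quote is the projection theorem (see
\cite[3.5 and 9.26]{D}): if $S$ is a nonempty closed affine subspace, then
$P_S$ is well defined and
\begin{equation}\label{eq:char}
  p=P_S(x)\quad\iff\quad p\in S\ \text{ and }\ x-p\perp S'.
\end{equation}
It has two familiar consequences.

\begin{proposition}[Pythagoras' theorem and nested projectors]\label{p:proj}
Let $C\subseteq S$ be nonempty closed affine subspaces of $\Hilbert$, and let
$x\in\Hilbert$.
\begin{enumerate}[(a)]
\item $\|x-z\|^2=\|x-P_S(x)\|^2+\|P_S(x)-z\|^2$ for all $z\in S$.
\item $P_C(P_S(x))=P_C(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $P_S(x)-z\in S'$, (a) follows from \eqref{eq:char}. By (a), the
functions $\|x-\cdot\|^2$ and $\|P_S(x)-\cdot\|^2$ differ by a constant on
$C$, so they have the same minimiser there.
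\end{proof}

Applying (a) to each projection in a cycle and summing gives
\begin{equation}\label{eq:rho}
  \rho(x)=\|x-m\|^2-\|Q(x)-m\|^2\quad\forall x\in\Hilbert,\ \forall m\in M.
\end{equation}
This identity is also Rieger's starting point \cite[Lemma~1]{R}.

\section{Cyclic Projections for Affine Subspaces}\label{s:cycle}
In this section, we bound $\rho$ from below. The idea of separating $M_1$
from the intersection of the other sets and arguing by induction comes from
\cite{SSW}. The classical argument splits a vector along that intersection
and its orthogonal complement, and follows both parts through the remaining
projectors. Running the induction on $\rho$ makes this unnecessary, because
removing $M_1$ just removes the first term of the sum.

\begin{lemma}\label{l:cycle}
Let $x\in\Hilbert$ and $p:=P_M(x)$. Then $\rho(x)\geq(1-c^2)\|x-p\|^2$.
Equivalently, by \eqref{eq:rho},
\begin{equation*}
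  \|Q(x)-p\|\leq c\,\|x-p\|.
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $n$. If $n=1$, then $c=0$ and $\rho(x)=\|x-p\|^2$. For
$n\geq2$, set
\begin{equation*}
  N:=\bigcap_{i=2}^nM_i,\qquad a:=P_{M_1}(x),\qquad b:=P_N(a),\qquad
  \sigma:=\prod_{i=2}^{n-1}(1-c_i^2)\in[0,1].
\end{equation*}
As the sets have a common point, $N'=\bigcap_{i=2}^nM_i'$ and
$M'=M_1'\cap N'$. Proposition~\ref{p:proj}(b) gives $P_M(b)=P_M(a)=p$, so the
vectors $a-p\in M_1'$ and $b-p\in N'$ are both orthogonal to $M_1'\cap N'$.
Since $a-b\perp b-p$, the definition of $c_1=c(M_1',N')$ yields
\begin{equation*}
  \|b-p\|^2=\langle a-p,b-p\rangle\leq c_1\|a-p\|\,\|b-p\|.
\end{equation*}
Hence $\|b-p\|\leq c_1\|a-p\|\leq c_1\|x-p\|$. Now apply the induction
hypothesis to $M_2,\dots,M_n$ at the point $a$, and then
Proposition~\ref{p:proj}(a) twice:
\begin{align*}
  \rho(x)&\geq\|x-a\|^2+\sigma\|a-b\|^2
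          \geq\sigma\bigl(\|x-a\|^2+\|a-b\|^2\bigr)\\
         &=\sigma\bigl(\|x-p\|^2-\|b-p\|^2\bigr)
          \geq\sigma(1-c_1^2)\|x-p\|^2.
\end{align*}
By \eqref{eq:c}, $\sigma(1-c_1^2)=1-c^2$.
\end{proof}

Since $P_MQ=P_M$ by Proposition~\ref{p:proj}(b), iterating
Lemma~\ref{l:cycle} gives Theorem~\ref{th:ssw}.

\section{Gearhart--Koshy Acceleration as a Projection}\label{s:gk}
In this section, we show that an iteration of Algorithm~\ref{a:gk} consists
of $n+1$ projections onto affine subspaces containing $M$. The last of these
subspaces is
\begin{equation*}
  H_k:=\{z\in\Hilbert:\langle x_{k+1}-z,\,Q(x_k)-x_k\rangle=0\},
\end{equation*}
which is a closed hyperplane if $Q(x_k)\neq x_k$, and is $\Hilbert$
otherwise. This point of view has precedents. Cegielski \& Censor \cite{CC}
use a step size equivalent to \eqref{eq:tk} for compositions of cutters, with
a half-space in the role of $H_k$, and Pang \cite{P} accelerates alternating
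projections by means of hyperplanes which contain $M$.

\begin{lemma}\label{l:step}
For every $k\geq0$, we have $M\subseteq H_k$ and $x_{k+1}=P_{H_k}(Q(x_k))$.
\end{lemma}
\begin{proof}
Write $x:=x_k$ and $y:=Q(x_k)$, and assume $y\neq x$, since otherwise both
claims are trivial. We have $2x_{k+1}=x+y+(2t_k-1)(y-x)$, and \eqref{eq:tk}
says that $(2t_k-1)\|y-x\|^2=\rho(x)$. So, for $m\in M$, \eqref{eq:rho} gives
\begin{equation}\label{eq:orth}
  2\langle x_{k+1}-m,\,y-x\rangle=\|y-m\|^2-\|x-m\|^2+\rho(x)=0.
\end{equation}
Thus $M\subseteq H_k$. The second claim follows from \eqref{eq:char}, because
$x_{k+1}\in H_k$ and $y-x_{k+1}=(1-t_k)(y-x)\perp H_k'$.
\end{proof}

We can now prove Theorem~\ref{th:tam}, with the factors $f_k$ specified.

\begin{theorem}[Exactness and rate of the affine scheme]\label{th:main}
Let $M_1,\dots,M_n\subseteq\Hilbert$ be closed affine subspaces with nonempty
intersection $M$. Let $(x_k)$ be generated by Algorithm~\ref{a:gk}, and set
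$p:=P_M(x_0)$. Then, for every $k\geq0$, $x_{k+1}$ is the point nearest $p$
in the affine hull of $\{x_k,Q(x_k)\}$. Moreover, \eqref{eq:main} holds with
$c$ given by \eqref{eq:c} and
\begin{equation*}
  f_{k+1}:=\frac{\|x_{k+1}-p\|}{\|Q(x_k)-p\|}\in[0,1],
\end{equation*}
where $f_{k+1}:=1$ if $Q(x_k)=p$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:step}, $p\in H_k$, that is, $p-x_{k+1}\perp Q(x_k)-x_k$. In
view of \eqref{eq:char}, this is the first claim. Lemma~\ref{l:step} also
shows that
\begin{equation*}
  x_{k+1}=P_{H_k}P_{M_n}\cdots P_{M_1}(x_k),
\end{equation*}
where all $n+1$ sets contain $M$. Proposition~\ref{p:proj}(b) therefore gives
$P_M(x_k)=p$ for all $k$, and Proposition~\ref{p:proj}(a) gives
$\|x_{k+1}-p\|\leq\|Q(x_k)-p\|$. Hence $f_{k+1}\in[0,1]$ and, by
Lemma~\ref{l:cycle},
\begin{equation*}
  \|x_{k+1}-p\|=f_{k+1}\|Q(x_k)-p\|\leq c\,f_{k+1}\|x_k-p\|.
\end{equation*}
Iterating this inequality proves \eqref{eq:main}.
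\end{proof}

The projection onto $H_k$ lowers the squared error by exactly
$(t_k-1)^2\|Q(x_k)-x_k\|^2$, by Proposition~\ref{p:proj}(a). Consequently,
$f_{k+1}<1$ precisely when $t_k\neq1$ (compare \cite[Theorem~3.5]{WSHX}). As
in \cite{GK,T}, the gain is measured against one ordinary cycle from the same
point $x_k$. For $n\geq3$, the sequence $(x_k)$ may still converge more
slowly than $(Q^k(x_0))$ \cite[Example~3.24]{BDHP}.

Finally, \eqref{eq:orth} also accounts for the step size bound in
\cite[Proposition~5.1]{T} (see also \cite{CC}). Suppose the projectors are
replaced by operators $T_1,\dots,T_n$ with a common fixed point $m$ such that
\begin{equation}\label{eq:fqne}
  \|T_i(x)-m\|^2+\|x-T_i(x)\|^2\leq\|x-m\|^2
  \quad\forall x\in\Hilbert,\ \forall i\in\{1,\dots,n\},
\end{equation}
and that $Q(x_k)\neq x_k$. Then \eqref{eq:rho} and the last equality in
\eqref{eq:orth} hold with ``$\leq$''. The left side of \eqref{eq:orth} is the
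derivative at $t_k$ of the strictly convex function
$t\mapsto\|x_k+t(Q(x_k)-x_k)-m\|^2$. Its minimiser is therefore at least
$t_k$, and equals $t_k$ when \eqref{eq:fqne} holds with equality.

\end{document}
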